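# STRONG CONVERGENCE THEOREMS FOR NONEXPANSIVE MAPPINGS WITH INTERIOR FIXED POINTS IN SUPERREFLEXIVE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Let $T$ be a nonexpansive mapping of a superreflexive Banach space into itself whose fixed point set has nonempty interior. We prove that the Mann iterates of $T$ converge strongly whenever $\sum\alpha_n(1-\alpha_n)=\infty$, with no geometric assumption on the norm. For mappings defined only on a closed convex subset, we prove the same when the norm is also strictly convex, and we show that this extra assumption cannot be dropped. Applications are given to common fixed points and to accretive operators.

## 1. Introduction

Let $C$ be a closed convex subset of a real Banach space $E$, and let $T:C\to C$ be nonexpansive with fixed point set $F(T)$. The iteration of Mann [8] is given by $x_0\in C$ and

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)Tx_n,\qquad n=0,1,2,\dots,\tag{1.1}$$

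where $0\le\alpha_n\le1$. Suppose that $F(T)\neq\emptyset$ and $\sum\alpha_n(1-\alpha_n)=\infty$. Reich [13] proved that $\{x_n\}$ converges weakly if $E$ is uniformly convex with a Fréchet differentiable norm. Strong convergence can fail even in a Hilbert space [5].

The situation changes when $F(T)$ has nonempty interior. Moreau [10] showed that the iterates $T^nx$ then converge strongly in a Hilbert space. His theorem was extended to uniformly convex spaces by Beauzamy (see [7]) and to reflexive locally uniformly convex spaces by Kirk and Sims [7]. For asymptotically regular mappings, Kirk and Sims also treated a wider class of spaces, which includes those with property $(\beta)$. Matsushita and Takahashi [9, Theorem 3.3] obtained a counterpart for relatively nonexpansive mappings and the iteration

$$x_{n+1}=\Pi_CJ^{-1}\big(\alpha_nJx_n+(1-\alpha_n)JTx_n\big)\tag{1.2}$$

in uniformly convex and uniformly smooth spaces. Here $J$ is the duality mapping and $\Pi_C$ is the generalized projection.

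In all these results the norm has the Kadec–Klee property, and convergence is derived from the inequality

$$\|x_{n+1}-z\|\le\|x_n-z\|\qquad(z\in F(T))\tag{1.3}$$

or its Bregman analogue. This approach does not survive a change of norm. In $\mathbb R\times\ell_2$ with the norm $\max\{|s|,\|u\|_2\}$, the sequence $(2,e_n)$ satisfies (1.3) for all $\|z\|\le1/2$, but it has no convergent subsequence. One may therefore ask whether Moreau's theorem depends on the shape of the unit ball.

We show that it does not in superreflexive spaces, provided that $T$ is defined everywhere. Assume that $F(T)$ has nonempty interior and $\sum\alpha_n(1-\alpha_n)=\infty$. We prove that (1.1) converges strongly to a fixed point in each of the following cases:

1. $E$ is superreflexive and $C=E$;
2. $E$ is superreflexive and strictly convex, and $C$ is any closed convex set.

Thus (1) covers every equivalent norm on a Hilbert space or on $L^p$, $1<p<\infty$. In case (2) the iterates $T^nx$ converge as well. Both results come from compactness theorems for arbitrary products of nonexpansive mappings, in which the interior may be taken relative to a closed affine subspace of finite codimension. Examples show that (1) fails on a bounded closed convex subset of a renormed Hilbert space, and that (1) and (2) both fail in a strictly convex renorming of $c_0$.

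The proofs join the fixed ball to the orbit by a polygon with many short sides, and let each side oscillate independently in weakly null directions. The oscillations nearly cancel, so the polygon still starts in the fixed ball. A nonexpansive mapping cannot lengthen a side. But if it moves the vertices in a noncompact way, then it increases the oscillation of the first side affected, and this cannot go on indefinitely.

We measure oscillation by Edelstein's asymptotic radius [3] in an auxiliary uniformly convex norm. The idea of using such a norm along subdivided paths appears in Maurey's fixed point theorem for isometries (see [4]). For the existence of fixed points, geometric assumptions were recently removed in all reflexive spaces [11]; that result is not used here.

## 2. Preliminaries

We write $B_r=\{z\in E:\|z\|\le r\}$ and denote weak convergence by $\rightharpoonup$. The space $E$ has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. If $E$ is strictly convex and $\|a_1+\dots+a_n\|=\|a_1\|+\dots+\|a_n\|$, then every $a_i$ is a nonnegative multiple of $a_1+\dots+a_n$.

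The space $E$ is *superreflexive* if it has an equivalent uniformly convex norm. Such a space is reflexive, and its closed subspaces and ultrapowers are superreflexive (see [6]). We need two known results.

**PROPOSITION 2.1** (Pisier [12]). *Let $E$ be superreflexive. There are equivalent norms $|\cdot|$ and $|\cdot|_*$ on $E$ and constants $1<p\le2\le q<\infty$ and $c,K>0$ such that, for all $a,b\in E$,*

$$\Big|\frac{a+b}2\Big|^q+c|a-b|^q\le\frac{|a|^q+|b|^q}2,\qquad |a+b|_*^p+|a-b|_*^p\le2|a|_*^p+K|b|_*^p.\tag{2.1}$$

**PROPOSITION 2.2** (Cominetti, Soto, and Vaisman [1]). *Let $T$ be a nonexpansive self-mapping of a bounded convex subset of a normed space. If $\sum\alpha_n(1-\alpha_n)=\infty$, then the sequence (1.1) satisfies $\|x_n-Tx_n\|\to0$.*

When $E$ is superreflexive, we fix the norms of Proposition 2.1 and scale the first so that $|a|\le\|a\|\le\kappa|a|$.

An *index space* is a set $I$ with an ultrafilter, and a *family* is a bounded mapping $Z:I\to E$. Limits of families are taken along the ultrafilter, and "almost everywhere" means on a member of it. Every family has a weak limit $\bar Z$, and $Z$ is *weakly null* if $\bar Z=0$. Put

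$$\rho(Z)=\inf_{a\in E}\lim|Z-a|.\tag{2.2}$$

This is a seminorm on the families indexed by $I$, and it vanishes on constants. Since $|\bar Z-a|\le\lim|Z-a|$ for every $a$, we have

$$\rho(Z)\le\lim\|Z\|,\qquad\lim\|Z-\bar Z\|\le2\kappa\rho(Z).\tag{2.3}$$

A product $I\times I'$ of index spaces carries the product ultrafilter, for which $\lim_{(i,i')}=\lim_i\lim_{i'}$. Longer products are treated in the same way. Adding factors on which $Z$ does not depend changes none of $\bar Z$, $\lim\|Z\|$, and $\rho(Z)$.

**LEMMA 2.3.** *Let $E$ be superreflexive.*

(i) *If $D$ and $Z$ are families on $I$ and $I'$, respectively, then on $I\times I'$*

$$\rho(D+Z)^q\ge\rho(Z)^q+c\,\rho(D)^q.\tag{2.4}$$

(ii) *There is a constant $L$, depending only on $E$, with the following property. If $W_1,\dots,W_n$ are weakly null families on $I_1,\dots,I_n$, then on $I_n\times\dots\times I_1$*

$$\lim\|W_1+\dots+W_n\|\le Ln^{1/p}\max_j\lim\|W_j\|.\tag{2.5}$$

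*Proof.* (i) The function $\psi(a)=\lim|Z-a|^q$ is convex, continuous, and coercive. Hence it attains its minimum $\rho(Z)^q$ at some point $a_0$. By (2.1),

$$\psi(a_0)+c|a-a_0|^q\le\psi\Big(\frac{a+a_0}2\Big)+c|a-a_0|^q\le\frac{\psi(a)+\psi(a_0)}2.$$

So $\psi(a)\ge\rho(Z)^q+c|a-a_0|^q$. For every $a\in E$ it follows that

$$\lim|D+Z-a|^q=\lim_i\psi\big(a-D(i)\big)\ge\rho(Z)^q+c\,\rho(D)^q.$$

(ii) If $W$ is weakly null and $a\in E$, then $\lim|a-W|_*\ge|a|_*$. Thus (2.1) gives $\lim|a+W|_*^p\le|a|_*^p+K\lim|W|_*^p$. Taking the limits one at a time, we get $\lim|\sum_jW_j|_*^p\le K\sum_j\lim|W_j|_*^p$, which implies (2.5). $\square$

## 3. Main results

Call a subset of $E$ *thick* if it contains $z+(Y\cap B_r)$ for some $z\in E$, some $r>0$, and some closed subspace $Y$ of finite codimension. Every set with nonempty interior is thick.

Let $C$ be closed and convex, and let $T_0,T_1,\dots$ be nonexpansive self-mappings of $C$ such that $\bigcap_nF(T_n)$ is thick. We study the sequence given by $x_0\in C$ and

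$$x_{n+1}=T_nx_n,\qquad n=0,1,2,\dots.\tag{3.1}$$

After a translation we may assume that $z=0$. Let $\mathcal N_r$ be the set of nonexpansive self-mappings of $C$ that fix every point of $Y\cap B_r$. This set is closed under compositions and convex combinations. For $n\ge m$, the mapping $U_{n,m}=T_{n-1}\cdots T_m$ belongs to $\mathcal N_r$ and sends $x_m$ to $x_n$. Here $U_{m,m}$ is the identity.

The sequence (3.1) is bounded, and each of its subsequences is again of the form (3.1). In a reflexive space, relative compactness of $\{x_n\}$ will therefore follow if we show that every weakly convergent sequence of this form converges strongly.

Fix a bounded linear projection $Q$ of $E$ onto $Y$. Since $I-Q$ has finite rank, it sends weakly null sequences and families to norm null ones. When $x_n\rightharpoonup x$, we put

$$w_n=Q(x_n-x),\qquad\tau(v)=\limsup_{n\to\infty}\|x_n-v\|.\tag{3.2}$$

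Then $w_n\in Y$, $w_n\rightharpoonup0$, and $\|x_n-x-w_n\|\to0$. The function $\tau$ is convex and continuous, hence weakly lower semicontinuous.

The first proposition shows what (1.3) gives by itself.

**PROPOSITION 3.1.** *Suppose that $x_n\rightharpoonup x$ and that $\|x_{n+1}-z\|\le\|x_n-z\|$ for all $n$ and all $z\in Y\cap B_r$. Then $\|x_n\|\to\|x\|$. In particular, (3.1) is relatively compact if $E$ is reflexive and has the Kadec–Klee property.*

*Proof.* We have $\|x_n\|\to\tau(0)\ge\|x\|$. Choose $\theta\in(0,1)$ with $\theta w_m\in B_r$ for all $m$. Then

$$\tau(\theta w_m)\le\|x_m-\theta w_m\|\le(1-\theta)\|x_m\|+\theta\|x_m-w_m\|.$$

Letting $m\to\infty$ gives $\tau(0)\le(1-\theta)\tau(0)+\theta\|x\|$. Hence $\tau(0)\le\|x\|$. $\square$

To do without the Kadec–Klee property, we examine how members of $\mathcal N_r$ act on a polygon with independent sides.

**LEMMA 3.2.** *Let $E$ be superreflexive. Let $y$ be a $C$-valued family on $I_0$, let $U_i\in\mathcal N_r$ for $i\in I_0$, and let $Uy$ denote the family $i\mapsto U_iy(i)$. Let $Z_1,\dots,Z_N$ be families on $I_1,\dots,I_N$. On $I=I_0\times I_N\times\dots\times I_1$, define*

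$$P_j=y-\sum_{l=j+1}^NZ_l,\qquad j=0,1,\dots,N.\tag{3.3}$$

*Assume that each $P_j$ lies in $C$ almost everywhere, that $P_0$ is weakly null, and that $\lim\|P_0\|<r$. Then there are families $Z_1',\dots,Z_N'$ on $I$ and numbers $d_0,\dots,d_N\ge0$ such that, for $1\le j\le N$,*

$$\lim\|Z_j'\|\le\lim\|Z_j\|,\qquad\sum_{l=1}^N\bar Z_l'=\overline{Uy},\tag{3.4}$$

$$d_0=0,\qquad d_N=\rho(Uy-y),\qquad d_j\le d_{j-1}+2\lim\|Z_j\|,\tag{3.5}$$

$$\rho(Z_j)^q+c\,d_j^q\le\big(\rho(Z_j')+d_{j-1}\big)^q.\tag{3.6}$$

*Proof.* Put $D_j=UP_j-P_j$ where $P_j\in C$, and $D_j=0$ elsewhere. These families are bounded because $U_i0=0$. Define

$$d_j=\rho(D_j),\qquad Z_j'=Z_j+D_j-D_{j-1}.$$

Almost everywhere, $Z_j'=UP_j-UP_{j-1}$. Since $P_j-P_{j-1}=Z_j$, the inequality in (3.4) follows, and so does the inequality in (3.5). Also $D_N=Uy-y$.

We have $\lim\|P_0-QP_0\|=0$, so $QP_0\in Y\cap B_r$ almost everywhere. At those indices $\|D_0\|\le2\|P_0-QP_0\|$. Thus $\lim\|D_0\|=0$ and $d_0=0$. Moreover $\sum_lZ_l'=Uy-P_0-D_0$, which gives the equality in (3.4).

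Finally, $D_j$ depends only on the factors $I_0,I_N,\dots,I_{j+1}$, all of which precede $I_j$. By (2.4),

$$\rho(Z_j)^q+c\,d_j^q\le\rho(D_j+Z_j)^q=\rho(Z_j'+D_{j-1})^q\le\big(\rho(Z_j')+d_{j-1}\big)^q.\qquad\square$$

Our first theorem concerns mappings defined on the whole space.

**THEOREM 3.3.** *Let $E$ be a superreflexive Banach space, and let $T_n:E\to E$ be nonexpansive mappings such that $\bigcap_nF(T_n)$ is thick. Then every sequence (3.1) is relatively compact.*

*Proof.* Halving $r$, we may assume that $T_n\in\mathcal N_{2r}$. If the assertion fails, we may also assume that $x_n\rightharpoonup x$ and $\|x_n-x\|\ge\eta>0$ for all $n$. Choose $\theta\in(0,1)$ with $\theta\|w_n-w_l\|\le r$ for all $n,l$.

*Step 1.* We construct members of $\mathcal N_r$ that carry one term of the sequence to a noncompact family centered near a later term.

By Mazur's lemma, we can choose integers $m_0<m_1<\cdots$ and, for each $k$, convex coefficients $\lambda_l$ $(m_k\le l<m_{k+1})$ such that

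$$\|x_n-x-w_n\|\le2^{-k}\quad(n\ge m_k),\qquad\Big\|\sum_{m_k\le l<m_{k+1}}\lambda_lw_l\Big\|\le2^{-k}.\tag{3.7}$$

Put $y_k=x_{m_k}$. For $m_k\le l<m_{k+1}\le n$, let $z_{n,l}=\theta(w_n-w_l)\in Y\cap B_r$ and define

$$V_{n,l}v=U_{m_{k+1},l}\big((1-\theta)U_{l,m_k}v+\theta U_{n,m_k}v-z_{n,l}\big)+z_{n,l},\qquad v\in E.\tag{3.8}$$

This mapping is nonexpansive. It fixes each $v\in Y\cap B_r$, because $v-z_{n,l}\in Y\cap B_{2r}$.

For $v=y_k$, the argument of $U_{m_{k+1},l}$ in (3.8) is $x_l+\theta(x_n-x_l)-z_{n,l}$. By (3.7), this point is within $2\cdot2^{-k}$ of $x_l$. Hence $\|V_{n,l}y_k-y_{k+1}-z_{n,l}\|\le2\cdot2^{-k}$. Using (3.7) again, we find that $V_n^k=\sum_l\lambda_lV_{n,l}\in\mathcal N_r$ satisfies

$$\|V^k_ny_k-y_{k+1}-\theta(x_n-x)\|\le4\cdot2^{-k}\qquad(n\ge m_{k+1}).\tag{3.9}$$

Let $V_n^k$ be the identity for $n<m_{k+1}$, and let $I_0$ be $\mathbb N$ with a free ultrafilter. Regard $V^ky_k$ as a family on $I_0$, and put $h_k=y_{k+1}-\overline{V^ky_k}$. From (3.9) and (2.3),

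$$\|h_k\|\le4\cdot2^{-k},\qquad\rho(V^ky_k)\ge\frac{\theta\eta}{2\kappa}-4\cdot2^{-k}.\tag{3.10}$$

*Step 2.* We transport a polygon by these mappings. Put $b=\|y_0\|+8$, and fix $N$ so large that $2LbN^{1/p-1}<r$. For each $k$ we construct families $Z_1^k,\dots,Z_N^k$ with

$$\sum_{j=1}^N\bar Z_j^k=y_k,\qquad\lim\|Z_j^k\|\le\frac1N\Big(\|y_0\|+\sum_{i<k}\|h_i\|\Big)\le\frac bN.\tag{3.11}$$

Start with the constant families $Z_j^0=y_0/N$. Given the families $Z_j^k$, place them on $N$ separate factors $I_1,\dots,I_N$, each a copy of the index space of the corresponding family. Take $y=y_k$ and $U=V^k$ in Lemma 3.2. Then $P_0=\sum_j(\bar Z_j^k-Z_j^k)$ is weakly null, and (2.5) gives

$$\lim\|P_0\|\le LN^{1/p}\cdot\frac{2b}N<r.$$

The lemma therefore provides families $Z_j'$ and numbers $d_{0,k},\dots,d_{N,k}$. Put $Z_j^{k+1}=Z_j'+h_k/N$. By (3.4), condition (3.11) holds with $k+1$ in place of $k$.

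*Step 3.* Let $a_{j,k}=\rho(Z_j^k)$. Then $a_{j,k}\le b$ by (3.11), and $d_{j,k}\le2b$ by (3.5). Since $\rho(Z_j')=a_{j,k+1}$, inequality (3.6) yields

$$c\,d_{j,k}^q\le(a_{j,k+1}+d_{j-1,k})^q-a_{j,k}^q\le a_{j,k+1}^q-a_{j,k}^q+q(3b)^{q-1}d_{j-1,k}.$$

Averaging over $k<n$ and using Jensen's inequality, we obtain

$$c\Big(\frac1n\sum_{k<n}d_{j,k}\Big)^q\le\frac{b^q}n+q(3b)^{q-1}\,\frac1n\sum_{k<n}d_{j-1,k}.\tag{3.12}$$

Since $d_{0,k}=0$, induction on $j$ shows that $n^{-1}\sum_{k<n}d_{j,k}\to0$ for every $j\le N$. But $d_{N,k}=\rho(V^ky_k)$, so this contradicts (3.10). $\square$

The polygons in this proof may leave any given proper subset of $E$. In a strictly convex space they can be kept close to a segment, and this allows an arbitrary convex domain.

**THEOREM 3.4.** *Let $E$ be a strictly convex superreflexive Banach space, let $C\subset E$ be closed and convex, and let $T_n:C\to C$ be nonexpansive mappings such that $\bigcap_nF(T_n)$ is thick. Then every sequence (3.1) is relatively compact. If $\bigcap_nF(T_n)$ has nonempty interior in $E$, then every such sequence converges strongly.*

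*Proof.* Suppose that $x_n\rightharpoonup x$. Then $x\in C$, and $\tau(0)=\|x\|$ by Proposition 3.1. If $x=0$, then $x_n\to x$. Otherwise we may assume, after a dilation, that $\|x\|=1$. Let $t$ be the largest number in $[0,1]$ such that

$$\tau(tx)\le1-t.\tag{3.13}$$

If $t=1$, then $x_n\to x$. We suppose that $t<1$ and derive a contradiction.

Choose $\theta\in(0,1/2]$ and $N$ so that both $\theta\sup_m\|w_m\|$ and $2LN^{1/p-1}$ are less than $(1-t)r/4$. Put

$$s=t+\theta(1-t),\qquad y_m=sx+\theta w_m.$$

Then $t<s<1$ and $1-s\ge(1-t)/2$. Since $C$ is convex and contains $x$ and $Y\cap B_r$,

$$\sigma x+v\in C\qquad\text{whenever }0\le\sigma\le s,\ v\in Y,\ \|v\|\le(1-s)r.\tag{3.14}$$

In particular $y_m\in C$. The difference between $x_m-y_m$ and $(1-\theta)(x_m-tx)$ tends to $0$ in norm, so (3.13) gives

$$\limsup_{m\to\infty}\|x_m-y_m\|\le1-s.\tag{3.15}$$

We claim that

$$\lim_{m\to\infty}\ \sup_{n\ge m}\|U_{n,m}y_m-y_m\|=0.\tag{3.16}$$

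Choose any $n(m)\ge m$, put $U_m=U_{n(m),m}$, and let $I_0$ be $\mathbb N$ with any free ultrafilter. It suffices to show that $\lim\|Uy-y\|=0$ on $I_0$.

Let $\mathcal W$ be the class of all weakly null $Y$-valued families $W$, on arbitrary index spaces, with $\lim\|x+W\|\le1$. It contains the zero family, and $\lim\|W\|\le2$ for each of its members. Put $\beta=\sup\{\rho(W):W\in\mathcal W\}$.

Given $\delta>0$, take $W\in\mathcal W$ with $\rho(W)^q\ge\beta^q-\delta$. Let $W_1,\dots,W_N$ be copies of $W$ on separate factors, and put $Z_j=(s/N)(x+W_j)$. The vertices (3.3) are

$$P_j=\frac{js}Nx+v_j,\qquad\text{where }v_j=\theta w_m-\frac sN\sum_{l>j}W_l.$$

Each $v_j$ is $Y$-valued and weakly null. By (2.5) and the choice of $\theta$ and $N$, we have $\lim\|v_j\|<(1-s)r$. In view of (3.14), Lemma 3.2 applies.

Let $u=\overline{Uy}=\sum_j\bar Z_j'$. Since $U_mx_m=x_{n(m)}\rightharpoonup x$, we have $\|x-u\|\le1-s$ by (3.15). Also $\|\bar Z_j'\|\le s/N$ by (3.4). Thus

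$$1=\|x\|\le\|x-u\|+\sum_{j=1}^N\|\bar Z_j'\|\le1.$$

Strict convexity forces $\bar Z_j'=(s/N)x$ for every $j$. In particular $u=sx$, so $Uy-y$ is weakly null.

The family $(N/s)Z_j'-x$ is weakly null too. It therefore differs by a norm null family from its image under $Q$, and that image belongs to $\mathcal W$ by (3.4). Hence $\rho(Z_j')\le s\beta/N$, and (3.6) gives

$$c\,d_j^q\le\Big(\frac{s\beta}N+d_{j-1}\Big)^q-\Big(\frac{s\beta}N\Big)^q+\delta.\tag{3.17}$$

Since $d_0=0$ and $N$ is fixed, induction on $j$ shows that $d_N\to0$ as $\delta\to0$. But $d_N=\rho(Uy-y)$ does not depend on $\delta$, so it is zero. By (2.3), $\lim\|Uy-y\|=0$. This proves (3.16).

For $n\ge m$ we have $\|x_n-y_m\|\le\|x_m-y_m\|+\|U_{n,m}y_m-y_m\|$. So (3.15) and (3.16) imply $\limsup_m\tau(y_m)\le1-s$. Since $y_m\rightharpoonup sx$, it follows that $\tau(sx)\le1-s$, contrary to the maximality of $t$. Relative compactness is proved.

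Now let $Y=E$, and let $x$ and $x'$ be strong cluster points of (3.1). For $z\in B_r$ the sequence $\|x_n-z\|$ is monotone, so $\|x-z\|=\|x'-z\|$. Taking $z=0$ and $z=\varepsilon x$ with small $\varepsilon>0$, we get

$$\|x'\|=\|x\|=\|x'-\varepsilon x\|+\|\varepsilon x\|.$$

By strict convexity, $x'=x$. Hence the sequence converges. $\square$

We can now prove the convergence theorem stated in Section 1.

**THEOREM 3.5.** *Let $C$ be a closed convex subset of a superreflexive Banach space $E$, and assume that $C=E$ or that $E$ is strictly convex. Let $T:C\to C$ be nonexpansive, and suppose that $F(T)$ has nonempty interior or, more generally, is thick. If $0\le\alpha_n\le1$ and $\sum\alpha_n(1-\alpha_n)=\infty$, then every sequence (1.1) converges strongly to a fixed point of $T$.*

*Proof.* Apply Theorem 3.3 or 3.4 to $T_n=\alpha_nI+(1-\alpha_n)T$. We obtain a strong cluster point $x$ of $\{x_n\}$. For $z\in F(T)$, the bounded convex set $C\cap(z+B_{\|x_0-z\|})$ contains $x_0$ and is invariant under $T$. By Proposition 2.2, $\|x_n-Tx_n\|\to0$, and so $x\in F(T)$. Then $\|x_n-x\|$ is nonincreasing, and therefore $x_n\to x$. $\square$

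Theorem 3.3 also has a uniform version, with a bound that does not depend on the dimension.

**THEOREM 3.6.** *Let $E_0$ be superreflexive and let $D,R,\varepsilon>0$. There is an integer $M$ with the following property. Let $E$ be a Banach space admitting a linear map $S:E\to E_0$ with $\|v\|\le\|Sv\|\le D\|v\|$ for all $v$. Let $T_n:E\to E$ be nonexpansive mappings that fix every point of $B_r$, and let $\|x_0\|\le Rr$. Then (3.1) does not have $M$ terms at mutual distances at least $\varepsilon r$.*

*Proof.* By dilation we may take $r=1$. Suppose that no $M$ works. Passing to subsequences, we find for every $m$ a space $E_m$ as in the statement, points $x_0^m,\dots,x_m^m\in E_m$, and nonexpansive mappings $T_k^m:E_m\to E_m$. The points have norm at most $R$ and mutual distances at least $\varepsilon$. The mappings fix the unit ball pointwise, and $T_k^mx_k^m=x_{k+1}^m$ for $k<m$. For $k\ge m$, let $T_k^m$ be the identity and put $x_k^m=x_m^m$.

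The ultraproduct of the $E_m$ along a free ultrafilter is isomorphic to a closed subspace of an ultrapower of $E_0$. It is therefore superreflexive. On it, the mappings $T_k=(T_k^m)_m$ are nonexpansive and fix the unit ball pointwise. The points $x_k=(x_k^m)_m$ satisfy (3.1) and are at mutual distances at least $\varepsilon$. This contradicts Theorem 3.3. $\square$

Two examples delimit Theorem 3.5. The first shows that the alternative "$C=E$ or $E$ is strictly convex" cannot be omitted.

**EXAMPLE 3.7.** *There are a space $E$ isomorphic to $\ell_2$, a bounded closed convex set $C\subset E$, and a nonexpansive mapping $T:C\to C$ such that $F(T)$ has nonempty interior, but some sequence (1.1) with $\alpha_n=1/2$ does not converge strongly.*

*Proof.* Here $|\cdot|$ denotes the Euclidean norm on $\mathbb R$, $\ell_2$, and $\mathbb R\times\ell_2$. On $\mathbb R\times\ell_2$, define the norm

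$$\nu(t,u)=\inf_{\sigma\in\mathbb R}\big(|\sigma|+\sqrt2\,|(t-\sigma,u)|\big).$$

It satisfies $|t|+|u|\le\nu(t,u)\le\sqrt2\,|(t,u)|$ and $\nu(t,0)=|t|$, and it is nondecreasing in $|u|$. Define a continuous mapping $G$ by

$$G(t,u)=\begin{cases}(t,u),&t\le-|u|,\\[2pt] \dfrac{|u|-t}2\Big(-1,\dfrac u{|u|}\Big),&|t|<|u|,\\[6pt] (t-|u|,0),&t\ge|u|.\end{cases}$$

We check that $G$ is $\nu$-nonexpansive. For fixed $u$, it is piecewise affine in $t$ with slopes $(1,0)$ and $\frac12(1,-u/|u|)$, both of $\nu$-norm at most $1$. By the definition of $\nu$, it remains to prove that

$$\nu(Gy-Gy')\le\sqrt2\,|y-y'|.$$

This is clear on the convex set $\{t\ge|u|\}$. It also holds on $\{t\le|u|\}$, where $G$ is the Euclidean projection onto the cone $\{t\le-|u|\}$. The general case follows by splitting the segment $[y,y']$ into at most three pieces.

Put $G_-(t,u)=G(t+2,u)-(2,0)$ and $G_+(y)=-G_-(-y)$.

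By [5], there are a nonexpansive $S:\ell_2\to\ell_2$ with $S0=0$ and a point $u_0$ with $|u_0|\le1$ such that the iterates of $(I+S)/2$ at $u_0$ do not converge strongly. (Compose the mapping of [5] with the metric projection onto its domain, then translate and dilate.) The mapping $\hat S(t,u)=(t,Su)$ is $\nu$-nonexpansive.

Let $E=\mathbb R\times\mathbb R\times\ell_2$ with the norm $\max\{|s|,\nu(t,u)\}$, and let

$$C=\{(s,t,u):|s|\le7,\ |t-s/2|+|u|\le1\}.$$

Writing $\operatorname{med}$ for the median of three numbers, define on $C$

$$T(s,t,u)=\begin{cases}\big(s,G_-(t,u)\big),&s\le-2,\\ \big(s,\operatorname{med}\{t-|u|,\,s,\,t+|u|\},0\big),&|s|\le2,\\ \big(s,\hat SG_+(t,u)\big),&s\ge2.\end{cases}$$

On $C$, the condition $s=-2$ implies $t-|u|\ge-2$, and $s=2$ implies $t+|u|\le2$. Hence the formulas agree where they overlap. Each formula is nonexpansive, the second because a median of $1$-Lipschitz functions is $1$-Lipschitz. Since $C$ is convex, $T$ is nonexpansive.

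Each formula decreases $|u|$ by at least as much as it changes $t$, so $T(C)\subset C$. Every point of $C$ with $s\le-6$ is fixed, so $F(T)$ has nonempty interior. Finally, $T(6,3,u)=(6,3,Su)$ for $|u|\le1$. The sequence starting at $(6,3,u_0)$ therefore does not converge strongly. $\square$

The second example shows that some isomorphic assumption on $E$ is needed.

**EXAMPLE 3.8.** *There are a strictly convex space $E$ isomorphic to $c_0$ and a nonexpansive mapping $T:E\to E$ such that $F(T)$ has nonempty interior, but for some $x_0$ no sequence (1.1) converges strongly to a fixed point.*

*Proof.* Let $\omega_k=4^{-k}$ for $k\ge1$, and give $E=\mathbb R\times c_0$ the strictly convex norm

$$\|(s,u)\|=\max\Big\{|s|,\sup_k|u_k|\Big\}+\Big(s^2+\sum_k\omega_ku_k^2\Big)^{1/2}.$$

Let $S_k$ replace $s$ and $u_k$ by

$$\min\Big\{s,\frac{s+\omega_k(u_k+1)}{1+\omega_k}\Big\}\quad\text{and}\quad\max\Big\{u_k,\frac{s-1+\omega_ku_k}{1+\omega_k}\Big\},$$

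leaving the other coordinates unchanged. This mapping is nonexpansive for the first term of the norm. For the second term, it is the metric projection onto $\{s-u_k\le1\}$. Hence $T=\sum_k2^{-k}S_k$ is nonexpansive, and

$$F(T)=\{(s,u):s-u_k\le1\text{ for all }k\}\supset B_{1/2}.$$

The closed convex set given by $s\le3$, $u_k\le3$ for all $k$, and $s+\sum_k\omega_ku_k=3$ is invariant under each $S_k$, hence under $T$. It contains $x_0=(3,0)$. On this set $s\ge2$, so a fixed point in it would have $u_k\ge1$ for all $k$. This is impossible in $c_0$. $\square$

**REMARK 3.9.** The proofs of Theorems 3.3–3.5 use superreflexivity only through reflexivity and Lemma 2.3. That lemma also holds in any space isomorphic to an $\ell_p$-sum of finite-dimensional spaces, $1<p<\infty$, because $\lim|a+W|^p=|a|^p+\lim|W|^p$ for weakly null $W$ in the norm of the sum. We do not know whether reflexivity alone is sufficient.

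## 4. Applications

We begin with the problem of finding a common fixed point. The mappings may be applied in any order.

**THEOREM 4.1.** *Let $C$ be a closed convex subset of a strictly convex superreflexive Banach space. Let $S_1,S_2,\dots$ be finitely or countably many nonexpansive self-mappings of $C$ such that $\bigcap_iF(S_i)$ has nonempty interior. If each index occurs infinitely often in $\{i(n)\}$, then every sequence $x_{n+1}=S_{i(n)}x_n$ converges strongly to a point of $\bigcap_iF(S_i)$.*

*Proof.* By Theorem 3.4, $\{x_n\}$ has a strong limit $x$. Passing to the limit along the indices $n$ with $i(n)=i$ gives $x=S_ix$. $\square$

For a single mapping, this is Moreau's theorem on the iterates $T^nx$, with no Kadec–Klee assumption.

An operator $A\subset E\times E$ is *$m$-accretive* if, for every $\lambda>0$, the resolvent $J_\lambda=(I+\lambda A)^{-1}$ is a nonexpansive mapping defined on all of $E$. In that case $F(J_\lambda)=A^{-1}0$. Since resolvents are defined everywhere, the next result needs no condition on the norm.

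**THEOREM 4.2.** *Let $A$ be an $m$-accretive operator in a superreflexive Banach space $E$ such that $A^{-1}0$ is thick, and let $\lambda>0$. Suppose that $x_0\in E$ and*

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)J_\lambda x_n,\qquad n=0,1,2,\dots,\tag{4.1}$$

*where either $\alpha_n=0$ for all $n$, or $0\le\alpha_n\le1$ and $\sum\alpha_n(1-\alpha_n)=\infty$. Then $\{x_n\}$ converges strongly to a point of $A^{-1}0$.*

*Proof.* The second case is Theorem 3.5. In the first case, Theorem 3.3 gives a strong cluster point $x$. The resolvent is firmly nonexpansive and has a fixed point, so $\|x_n-J_\lambda x_n\|\to0$ by the theorem of Reich and Shafrir [14]. Thus $x\in A^{-1}0$, and $\|x_n-x\|$ decreases to $0$. $\square$

Finally, an $m$-accretive operator generates a nonexpansive semigroup on $\overline{D(A)}$ by the formula $S(t)x=\lim_nJ_{t/n}^nx$ of Crandall and Liggett [2].

**THEOREM 4.3.** *Let $A$ be an $m$-accretive operator in a superreflexive Banach space $E$ such that $A^{-1}0$ has nonempty interior. Then $\{S(t)x:t\ge0\}$ is relatively compact for every $x\in\overline{D(A)}$. If $E$ is also strictly convex, then $S(t)x$ converges strongly as $t\to\infty$.*

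*Proof.* After a translation and a dilation, we may assume that $B_1\subset A^{-1}0$. Given $\varepsilon>0$, take $M$ from Theorem 3.6 with $E_0=E$, $D=1$, and $R=\|x\|+1$. For $0=t_0<t_1<\dots<t_M$, define

$$x_0^n=x,\qquad x_k^n=J^n_{(t_k-t_{k-1})/n}\,x_{k-1}^n.$$

Then $x_k^n\to S(t_k)x$ as $n\to\infty$. By Theorem 3.6, the points $S(t_1)x,\dots,S(t_M)x$ cannot be at mutual distances at least $2\varepsilon$. Hence the trajectory is totally bounded.

For $z\in B_1$, the function $\|S(t)x-z\|$ is nonincreasing. If $E$ is strictly convex, the last paragraph of the proof of Theorem 3.4 shows that the trajectory has only one cluster point as $t\to\infty$. $\square$

## References

[1] R. Cominetti, J. A. Soto, and J. Vaisman, *On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis*, Israel J. Math. **199** (2014), 757–772.

[2] M. G. Crandall and T. M. Liggett, *Generation of semi-groups of nonlinear transformations on general Banach spaces*, Amer. J. Math. **93** (1971), 265–298.

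[3] M. Edelstein, *The construction of an asymptotic center with a fixed-point property*, Bull. Amer. Math. Soc. **78** (1972), 206–208.

[4] J. Elton, P.-K. Lin, E. Odell, and S. Szarek, *Remarks on the fixed point problem for nonexpansive maps*, Contemp. Math. **18** (1983), 87–120.

[5] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math. **22** (1975), 81–86.

[6] S. Heinrich, *Ultraproducts in Banach space theory*, J. Reine Angew. Math. **313** (1980), 72–104.

[7] W. A. Kirk and B. Sims, *Convergence of Picard iterates of nonexpansive mappings*, Bull. Polish Acad. Sci. Math. **47** (1999), 147–155.

[8] W. R. Mann, *Mean value methods in iteration*, Proc. Amer. Math. Soc. **4** (1953), 506–510.

[9] S. Matsushita and W. Takahashi, *Weak and strong convergence theorems for relatively nonexpansive mappings in Banach spaces*, Fixed Point Theory Appl. **2004** (2004), 37–47.

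[10] J.-J. Moreau, *Un cas de convergence des itérées d'une contraction d'un espace hilbertien*, C. R. Acad. Sci. Paris Sér. A-B **286** (1978), A143–A144.

[11] OpenAI, *Fixed points of nonexpansive maps in reflexive Banach spaces*, preprint, 2026, github.com/openai/math.

[12] G. Pisier, *Martingales with values in uniformly convex spaces*, Israel J. Math. **20** (1975), 326–350.

[13] S. Reich, *Weak convergence theorems for nonexpansive mappings in Banach spaces*, J. Math. Anal. Appl. **67** (1979), 274–276.

[14] S. Reich and I. Shafrir, *The asymptotic behavior of firmly nonexpansive mappings*, Proc. Amer. Math. Soc. **101** (1987), 246–250.
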